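# Constrained Best Arm Identification from Unlinked Rewards and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The rewards and costs of a policy are often logged separately, with no record of which reward belongs to which cost. We ask how much this link is worth in constrained best arm identification. For large unlinked batches, we determine the characteristic time in all three models of Lardy, Katsimerou and Koolen. For bounded arms with a density, unlinking is exactly as harmful as replacing the true dependence by the worst possible one, and an asymptotically optimal algorithm matches high rewards with low costs. For arbitrary bounded arms, precisely the part of each arm that is singular to the product of its marginals keeps its link. The resulting lower bound is attainable at every instance, yet every algorithm misses it by an arbitrarily large factor somewhere. Finally, we bound the price of unlinking sharply. Even for independent reward and cost, it can approach a factor of two.

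## 1 Introduction

An advertiser records purchases, while the platform serving its ads records spending. A privacy policy may forbid joining the two logs. Each test of a policy then returns a list of rewards and a list of costs, generated by the same customers but in unrelated orders.

This matters for constrained best arm identification (CBAI), where the goal is to find the arm of highest mean reward subject to a bound on mean cost. Lardy et al. [2025] determined the optimal sample complexity of CBAI, and showed that it varies with the dependence between reward and cost. Their learner observes both in pairs. The correct answer, however, is a function of the marginals alone. What is the optimal sample complexity when the pairs are broken?

Unlinked data are known as broken samples [DeGroot et al., 1971]. Bai and Hsing [2005] and Jiao et al. [2025] determine when dependence can be detected from them, and Bi et al. [2026] estimate it from repeated batches. Closer to us, Hang et al. [2026] test equality of the marginals from one broken sample at a fixed level. Like Aronow et al. [2014], they calibrate against extremal couplings. On finite alphabets, minimising a divergence over couplings is classical in zero-rate hypothesis testing [Han, 1987, Shalaby and Papamarcou, 1992], and Mukherjee [2016] gives a related limit for continuous kernels. For paired data, Arnold et al. [2026] compare joint and coordinatewise betting. To our knowledge, neither the sample complexity of unlinked CBAI nor the divergence rate of broken samples with a singular component has been determined before.

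### 1.1 Contributions

We compute the divergence rate between broken samples, allowing atoms, singular components and infinite mutual information (Theorem 2.2). This gives the limiting characteristic time in the three models (Section 2.2).

For the bounded model we also settle the algorithmic question. Sorting the two lists in opposite orders and running Track-and-Stop is optimal whenever the arms have no singular part (Theorem 3.1). On the remaining instances the lower bound is still exact (Theorem 3.2), but no single algorithm attains it on all of them, even up to a constant factor (Theorem 3.3). So asymptotic optimality, which is achievable with paired data, becomes impossible. Theorem 4.1 gives the sharp price of unlinking. All proofs are in the appendices.

## 2 Sample complexity lower bounds

An arm is a distribution $\nu$ of a pair $(R,C)$, with mean reward $r(\nu)$ and mean cost $c(\nu)$. For a bandit $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, the answer $i^*(\boldsymbol\nu)$ maximises $r(\nu_k)$ subject to $c(\nu_k)\le\gamma$. It is `None` if no arm qualifies. A bandit is *regular* if small changes to its means leave the answer unchanged. We consider the three models of Lardy et al. [2025]:

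1. Gaussians with a fixed positive definite covariance.
2. Gaussians with unknown positive definite covariances.
3. All distributions on $[0,1]^2$, with $\gamma\in(0,1)$. This is the *bounded model*, which we give the weak topology.

Pulling an arm generates $b$ independent pairs. The learner sees only the sorted list of rewards and the sorted list of costs. Write $D_b(P\|Q)$ for the Kullback–Leibler divergence between the laws of this *unlinked batch* under $P$ and $Q$.

A strategy specifies an algorithm for each $\delta\in(0,1/2)$. It is *$\delta$-correct* if it returns a wrong answer with probability at most $\delta$ on every regular bandit. Its stopping time $\tau_\delta$ counts samples, so each batch contributes $b$. Treating a batch as one observation gives the standard bound.

**Theorem 2.1** (Garivier and Kaufmann [2016])**.** *Every $\delta$-correct strategy satisfies $\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge T_b(\boldsymbol\nu)\,\mathrm{kl}(\delta,1-\delta)$ on regular $\boldsymbol\nu$, where $\mathrm{kl}$ is the binary divergence and*
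$$T_b(\boldsymbol\nu)^{-1}=\sup_{w\in\triangle_K}\ \inf_{\substack{\boldsymbol\nu'\text{ regular}\\ i^*(\boldsymbol\nu')\ne i^*(\boldsymbol\nu)}}\ \sum_k w_k\frac{D_b(\nu_k\|\nu_k')}{b}.$$

Here $0\cdot\infty=0$. The paired characteristic time is $T^*=T_1$, and $T^*\le T_b$ by data processing.

### 2.1 The divergence between unlinked batches

Let $P$ have marginals $P_1,P_2$, and put $P^\times=P_1\otimes P_2$. Let $P=P^a+P^s$ be its decomposition into absolutely continuous and singular parts with respect to $P^\times$. The singular part vanishes if $P$ has a Lebesgue density, or if one coordinate is discrete. It is present if, for example, some customers receive a discount equal to a fixed percentage of a continuously distributed purchase.

Let $\mathcal C(P)$ be the set of distributions with the same marginals *and the same singular part* as $P$, and define
$$D_\infty(P\|Q)=\inf_{\pi\in\mathcal C(P)}\mathrm{KL}(\pi\|Q).$$

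**Theorem 2.2.** *Let $P,Q$ be distributions on $\mathbb R^2$.*

*(a) For every $b$, $D_b(P\|Q)\ge b\,D_\infty(P\|Q)$.*

*(b) If $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(P^\times\|Q)$ are finite, then $D_b(P\|Q)/b\to D_\infty(P\|Q)$ as $b\to\infty$.*

The singular part is special because it lives on a set that a reward and a cost from different draws never hit. An observer who knows this set can relink the pairs inside it. By part (b), no other information about the pairing survives at first order.

### 2.2 The characteristic time in the three models

#### 2.2.1 Gaussian fixed covariance

**Proposition 2.1.** *For every $b$, $T_b(\boldsymbol\nu)=T^*(\boldsymbol\nu)$.*

#### 2.2.2 Gaussian unknown covariance

**Proposition 2.2.** *Let $\boldsymbol\nu$ be regular with $\nu_k=\mathcal N(\mu_k,\Sigma_k)$. Then*
$$\lim_{b\to\infty}T_b(\boldsymbol\nu)^{-1}=\sup_{w\in\triangle_K}\inf_{\boldsymbol\lambda}\sum_k\frac{w_k}{2}\ln\Big(1+\max_{l\in\{1,2\}}\frac{(\mu_{k,l}-\lambda_{k,l})^2}{\Sigma_{k,ll}}\Big),$$
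*where $\boldsymbol\lambda$ ranges over the means of regular bandits with a different answer.*

Thus a maximum norm replaces the Mahalanobis norm of the paired problem.

#### 2.2.3 Non-parametric supported on $[0,1]^2$

For a finite measure $P$, let $P^\downarrow$ be the countermonotone measure with the same marginals. It matches the $u$-quantile of the reward with the $(1-u)$-quantile of the cost. For a distribution $P$, define
$$P^\flat=P^s+(P^a)^\downarrow .$$
We apply both operations to bandits arm by arm. Neither changes the answer.

The bandits whose answer differs from $i$ are covered by $K$ sets $A_{i,1},\dots,A_{i,K}$:
$$A_{i,j}=\begin{cases}\{\boldsymbol\nu':r(\nu'_j)\ge r(\nu'_i),\ c(\nu'_j)\le\gamma\}& i\notin\{j,\texttt{None}\},\\ \{\boldsymbol\nu':c(\nu'_j)\ge\gamma\}& i=j,\\ \{\boldsymbol\nu':c(\nu'_j)\le\gamma\}& i=\texttt{None}.\end{cases}$$
For weights $w\ge0$, the paired transportation cost is
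$$G_i(\boldsymbol\nu,w)=\min_j\inf_{\boldsymbol\nu'\in A_{i,j}}\sum_k w_k\mathrm{KL}(\nu_k\|\nu'_k).$$
If $\boldsymbol\nu$ is regular with answer $i$, then $T^*(\boldsymbol\nu)^{-1}=\max_{w\in\triangle_K}G_i(\boldsymbol\nu,w)\in(0,\infty)$ (see Lemma A.2).

**Proposition 2.3.** *If each $\pi_k$ has the marginals of $\nu_k$, then $G_i(\boldsymbol\nu^\downarrow,w)\le G_i(\boldsymbol\pi,w)$. If each $\pi_k\in\mathcal C(\nu_k)$, then $G_i(\boldsymbol\nu^\flat,w)\le G_i(\boldsymbol\pi,w)$.*

So one coupling is least favourable for all weights simultaneously, and the unlinked problem reduces to a paired one.

**Theorem 2.3.** *For every regular bandit in the bounded model and every $b$,*
$$T^*(\boldsymbol\nu)\le T_b(\boldsymbol\nu)\le T^*(\boldsymbol\nu^\flat)\le T^*(\boldsymbol\nu^\downarrow),\qquad\text{and}\qquad\lim_{b\to\infty}T_b(\boldsymbol\nu)=T^*(\boldsymbol\nu^\flat).$$

## 3 Asymptotically Optimal Algorithms and Their Limits

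From now on we work in the bounded model. We let batches be large, but small relative to the whole experiment:
$$b=b_\delta\to\infty\quad\text{and}\quad b_\delta=o(\ln(1/\delta))\quad\text{as }\delta\to0.\tag{1}$$
Under (1), Theorems 2.1 and 2.3 show that every $\delta$-correct strategy satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\ln(1/\delta)}\ge T^*(\boldsymbol\nu^\flat).\tag{2}$$
Our algorithm, *Sort-and-Stop*, feeds deliberately mismatched pairs to the algorithm of Lardy et al. [2025]. Let $N_k(t)$ count the batches from arm $k$ among the first $t$.

**Estimates.** Pool all batches of arm $k$. Match the rewards in increasing order with the costs in decreasing order, and let $\hat\nu_k^\downarrow(t)$ be the empirical distribution of these pairs. It is arbitrary before the first pull. Let $\hat\imath$ be the empirical answer, with ties broken arbitrarily.

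**Stopping and recommendation rule.** Stop and return $\hat\imath$ once
$$G_{\hat\imath}\big(\hat{\boldsymbol\nu}^\downarrow(t),bN(t)\big)\ge\beta(\delta,bt),\qquad \beta(\delta,n)=\ln\tfrac K\delta+2+4\ln(1+n/2).$$

**Sampling rule.** Choose $w_t\in\triangle_K$ maximising $G_{\hat\imath}(\hat{\boldsymbol\nu}^\downarrow(t),\cdot)$, and follow these weights by C-tracking. For any sequence of weights, this ensures [Garivier and Kaufmann, 2016, Lemma 7]
$$N_k(t)\ge\sqrt t-2K,\qquad \Big|N_k(t)-\sum_{s<t}w_{s,k}\Big|\le K(1+\sqrt t).\tag{3}$$

**Theorem 3.1.** *Sort-and-Stop is $\delta$-correct for every $b$. For each regular $\boldsymbol\nu$ and $\epsilon>0$ there is a constant $C_0$, independent of $b$ and $\delta$, such that*
$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\le(1+\epsilon)T^*(\boldsymbol\nu^\downarrow)\ln(1/\delta)+C_0b.$$
*In particular, under (1) it attains (2) whenever no arm has a singular part.*

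Exploiting a singular part is delicate. The learner may relink entries that fall in a conjectured singular set, but under another bandit these links can be false. We control this risk by also looking for links *across* batches.

**Theorem 3.2.** *Assume (1). For every regular $\boldsymbol\nu$ there is a strategy, $\delta$-correct on the whole bounded model, with $\mathbb E_{\boldsymbol\nu}[\tau_\delta]/\ln(1/\delta)\to T^*(\boldsymbol\nu^\flat)$.*

Hence $T^*(\boldsymbol\nu^\flat)$ is the exact complexity of each instance. The strategy depends on $\boldsymbol\nu$, and this cannot be avoided.

**Theorem 3.3.** *Assume (1). For every $\delta$-correct strategy there is a dense set of regular bandits with*
$$\boldsymbol\nu^\flat=\boldsymbol\nu\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\ln(1/\delta)}\ge T^*(\boldsymbol\nu^\downarrow).$$
*Moreover, the ratio of this limit superior to $T^*(\boldsymbol\nu^\flat)$ is unbounded over these bandits.*

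## 4 The Impact of Unlinking on the Sample Complexity

We measure weak dependence by the largest $\kappa$ with $\nu_k\ge\kappa\nu_k^\times$. This inequality says that with probability $\kappa$, reward and cost are drawn independently from their marginals.

**Theorem 4.1.** *Let $\kappa\in(0,1]$. If $\boldsymbol\nu$ is regular and $\nu_k\ge\kappa\nu_k^\times$ for all $k$, then*
$$T^*(\boldsymbol\nu^\downarrow)\le\frac2\kappa\,T^*(\boldsymbol\nu).$$
*For each $\kappa$ the constant is best possible, already for two finitely supported arms and $\gamma=1/2$.*

The extremal arms are close to a Gaussian limit, where the corresponding factor appears in Arnold et al. [2026, Example 4]. The upper bound holds for all marginals and all gaps.

The case $\kappa=1$ may be surprising. If reward and cost are independent, relinking at random reproduces the law of the paired data exactly. Nevertheless, the sample complexity can nearly double. The learner must also refute alternatives in which reward and cost are dependent, and artificial pairs provide no evidence against that dependence.

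## 5 Discussion

We determined the first-order value of the link between reward and cost. Our optimality results are asymptotic, and two questions remain.

**How large is a large batch?** Theorem 2.3 gives no rate of convergence in $b$. Across many small batches, the covariance of the batch totals reveals dependence. We expect the limit to be approached only once $b$ exceeds the inverse squared gaps.

**What happens with several costs?** With three or more unlinked lists, singular relations can tie together different subsets of the coordinates. We do not know the analogue of $\boldsymbol\nu^\flat$.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.2(a)

Write the pairs as $(X_i,Y_i)$, and assume $D_b(P\|Q)<\infty$. Let $\tilde P$ be $Q^{\otimes b}$ multiplied by the likelihood ratio of the unlinked batch. Then $\tilde P$ is exchangeable, and its unlinked batch has the same law as under $P^{\otimes b}$. Hence the law $\pi$ of one pair under $\tilde P$ has the marginals of $P$. By superadditivity of relative entropy,
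$$D_b(P\|Q)=\mathrm{KL}(\tilde P\|Q^{\otimes b})\ge b\,\mathrm{KL}(\pi\|Q).$$
It remains to show that $\pi(S)=P(S)$ for every $P^\times$-null set $S$.

For $l=1,2$, choose a set $E_l$ with $P_l(E_l)=1$ and $Q_l|_{E_l}\ll P_l$. The set $S'=S\cap(E_1\times E_2)$ is null for both $P^\times$ and $Q^\times$. The count $\#\{(i,j):(X_i,Y_j)\in S'\}$ is a function of the unlinked batch, so it has the same mean under $\tilde P$ and $P^{\otimes b}$. Under $P^{\otimes b}$ and $Q^{\otimes b}$, and therefore under $\tilde P$, almost surely only terms with $i=j$ contribute. Thus $\pi(S')=P(S')$. Both measures are carried by $E_1\times E_2$, so $\pi(S)=P(S)$. ∎

### A.2 Proof of Theorem 2.2(b)

We use $\mathrm{KL}(F\|Q)=\int\ln(dF/dQ)\,dF$ also for unnormalised finite measures, and likewise $D_n$. A *checkerboard* with marginals $\alpha,\beta$ is a measure
$$H=\sum_{s,t}H_{st}\,\alpha(\cdot|I_s)\otimes\beta(\cdot|J_t),$$
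where $(I_s),(J_t)$ are finite partitions and $(H_{st})$ is a nonnegative matrix with margins $\alpha(I_s),\beta(J_t)$. Null cells are dropped.

We twice use the following *adjustment*. If target margins with equal totals converge to the margins of $(H_{st})$, then some nonnegative matrices with those margins converge to $(H_{st})$. To construct them, scale $(H_{st})$ down until it fits and fill the deficit arbitrarily. Rounding down before filling gives the same statement for integer tables divided by $n$.

We first treat finite mutual information.

**Lemma A.1.** *Let $F$ be a distribution and $Q$ a finite measure. Suppose $\mathrm{KL}(F\|F^\times)$, $\mathrm{KL}(F\|Q)$ and $\mathrm{KL}(F^\times\|Q)$ are finite. Then $\limsup_n D_n(F\|Q)/n\le\mathrm{KL}(H\|Q)$ for every checkerboard $H$ with the marginals of $F$.*

*Proof.* Let $gF^\times$ be the part of $Q$ that is absolutely continuous with respect to $F^\times$. The assumptions make $\ln g$ integrable under both $F^\times$ and $F$. The density of the unlinked batch under $gF^\times$, relative to that under $F^\times$, is
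$$W=\frac1{n!}\sum_{\sigma}\prod_i g(X_i,Y_{\sigma(i)}),$$
where $\sigma$ ranges over permutations. Therefore
$$D_n(F\|Q)\le D_n(F\|F^\times)-\mathbb E_F\ln W.\tag{4}$$

*The first term is $o(n)$.* Let $\tilde F$ be a checkerboard with the same marginals and cell masses as $F$. The unlinked likelihood ratio of $\tilde F$ to $F^\times$ depends only on the two marginal histograms. These have the same joint law under $F$ and $\tilde F$. So its expected logarithm under $F$ is their mutual information, which is $O(\ln n)$. Hence
$$D_n(F\|F^\times)=D_n(F\|\tilde F)+O(\ln n)\le n\,\mathrm{KL}(F\|\tilde F)+O(\ln n).$$
Here $\mathrm{KL}(F\|\tilde F)$ is the mutual information of $F$ minus that of its quantisation. It tends to zero along refining partitions that generate the Borel sets.

*The second term.* Let $n_s,n'_t$ be the marginal counts in the partitions of $H$. By adjustment, choose an integer table $(N_{st})$ with these margins and $N_{st}/n\to H_{st}$ almost surely. The fraction of permutations producing this table is
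$$\frac{\prod_s n_s!\prod_t n'_t!}{n!\prod_{s,t}N_{st}!}=\exp\big(-n\,\mathcal I(N/n)+O(\ln n)\big),$$
uniformly in the table, where $\mathcal I$ is mutual information. Jensen's inequality over these permutations gives
$$\frac{\ln W}{n}\ge-\mathcal I(N/n)-o(1)+\sum_{s,t}\frac{nN_{st}}{n_sn'_t}\cdot\frac1{n^2}\sum_{i,j}(\mathbf 1_{I_s\times J_t}\ln g)(X_i,Y_j).$$
Each double average converges in $L^1$ to $\int_{I_s\times J_t}\ln g\,dF^\times$, by the law of large numbers for U-statistics. The diagonal terms contribute $O(1/n)$ in $L^1$.

Use this bound on the event that every marginal count is at least half its mean, where the coefficients are bounded. The complement has vanishing probability. There, Jensen's inequality over all permutations gives the uniformly integrable lower bound $n^{-2}\sum_{i,j}\ln g(X_i,Y_j)$. Thus
$$\liminf_n\frac{\mathbb E_F\ln W}{n}\ge-\mathrm{KL}(H\|F^\times)+\int\ln g\,dH=-\mathrm{KL}(H\|Q).$$
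Substituting in (4) proves the lemma. ∎

Now put $\mu=P^\times$. Write $P^a=f\mu$, and let $S$ be a $\mu$-null set carrying $P^s$. Let $q\mu$ be the absolutely continuous part of $Q$, so that $\ln q\in L^1(\mu)$. If $P^a=0$, then $\mathcal C(P)=\{P\}$ and data processing suffices. Otherwise let $P^a$ have marginals $\alpha,\beta$ and mass $p>0$.

**Truncation.** Fix a large $M$ and let $E=\{f\le M\}\setminus S$. Let $\varphi$ equal $1$ on $E$, $0$ on $S$ and $1/2$ elsewhere. Split the two distributions as
$$P'=P|_{E^c},\quad P''=P|_E,\qquad Q'=(1-\varphi)Q,\quad Q''=\varphi Q.$$
Suppose an observer learns which component generated each draw, sees the pairs from the first component intact, and sees the others as one unlinked batch. This observer can reconstruct the original unlinked batch. Put $p_M=P(E)$, $F=P''/p_M$ and $B\sim\mathrm{Bin}(b,p_M)$. Data processing and the chain rule give
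$$D_b(P\|Q)\le b\,\mathrm{KL}(P'\|Q')+\mathbb E\,D_B(F\|Q''/p_M).$$
Lemma A.1 applies to the last term, for three reasons. First, $\mathrm{KL}(F\|F^\times)\le\mathrm{KL}(F\|\mu)\le\ln(M/p_M)$. Second, $\mathrm{KL}(P''\|Q'')=\int_E\ln(dP/dQ)\,dP$ is finite. Third, $F^\times\le\mu/p_M^2$ while $Q''\ge q\mu/2$. Hence every checkerboard $H_M$ with the marginals of $P''$ satisfies
$$\limsup_b D_b(P\|Q)/b\le\mathrm{KL}(P'\|Q')+\mathrm{KL}(H_M\|Q'').$$
As $M\to\infty$,
$$\mathrm{KL}(P'\|Q')=\int_{E^c}\ln\frac{dP}{dQ}\,dP+P^a(f>M)\ln2\ \longrightarrow\ \mathrm{KL}(P^s\|Q).$$
Given a checkerboard $H$ with marginals $\alpha,\beta$, choose $H_M$ on the same partitions by adjustment. The $\mu$-densities of $H_M$ are eventually uniformly bounded and converge almost everywhere to that of $H$. Dominated convergence yields
$$\limsup_b D_b(P\|Q)/b\le\mathrm{KL}(P^s\|Q)+\mathrm{KL}(H\|Q).\tag{5}$$

**From checkerboards to all couplings.** Let $\pi\in\mathcal C(P)$ have $\mathrm{KL}(\pi\|Q)<\infty$, and put $\mu'=(\alpha\otimes\beta)/p$. Since $\pi^a\ll\mu$ has marginals $\alpha,\beta$, we can write $\pi^a=h\mu'$. Let $q'\mu'$ be the part of $Q$ that is absolutely continuous with respect to $\mu'$. As $\mu'\le\mu/p$, we have $\ln q'\in L^1(\mu')$.

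If $h$ is bounded, its cell averages along generating partitions define checkerboards and converge boundedly almost everywhere to $h$. So (5) holds with $H=\pi^a$. In general, put
$$u_L(x)=\frac1p\int(h-L)_+\,d\beta(y),\qquad v_L(y)=\frac1p\int(h-L)_+\,d\alpha(x),$$
$$h_L=\frac{\min(h,L)+u_L(x)+v_L(y)}{1+p^{-1}\int u_L\,d\alpha}.$$
Then $h_L$ is bounded, $h_L\mu'$ has marginals $\alpha,\beta$, $h_L\le h+2$, and $h_L\to h$ almost everywhere. By convexity,
$$-q'\le h_L\ln(h_L/q')\le\max\{0,\ 2h\ln(2h/q'),\ 4\ln(4/q')\}.$$
Both bounds are $\mu'$-integrable, so (5) again holds with $H=\pi^a$. Its right-hand side is then $\mathrm{KL}(\pi\|Q)$. Together with part (a), this proves the theorem. ∎

### A.3 Transportation costs and proof of Proposition 2.3

**Lemma A.2.** *Fix distributions $\chi_1,\dots,\chi_K$ on $[0,1]^2$. The infima defining $G_i$ are unchanged if $\boldsymbol\nu'$ is required to be regular, to satisfy the inequalities of $A_{i,j}$ strictly, and to have each $\nu'_k$ dominate a positive multiple of $\chi_k$. Moreover, $G_i$ is jointly continuous.*

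*Proof.* Choose $\boldsymbol\xi$ with interior means that satisfies the inequalities strictly. Replace $\boldsymbol\nu'$ by $(1-\epsilon-\epsilon^2)\boldsymbol\nu'+\epsilon\boldsymbol\xi+\epsilon^2\boldsymbol\chi$. For small $\epsilon$ the inequalities become strict, and a small change of $\boldsymbol\xi$ makes the mixture regular. Each divergence increases by at most $-\ln(1-\epsilon-\epsilon^2)$.

Lower semicontinuity follows from compactness of $A_{i,j}$ and joint lower semicontinuity of $\mathrm{KL}$. For upper semicontinuity, let $\boldsymbol\nu^n\to\boldsymbol\nu$ and take $\boldsymbol\nu'$ as above with $\boldsymbol\chi=\boldsymbol\nu$. Choose Markov kernels sending $\nu_k$ to $\nu^n_k$ with mean displacement tending to zero. Apply them to the part of $\nu'_k$ that is absolutely continuous with respect to $\nu_k$, leaving the rest in place. By data processing, the divergence from $\nu_k^n$ to the result is at most $\mathrm{KL}(\nu_k\|\nu'_k)<\infty$. The means converge, so the new bandit eventually lies in $A_{i,j}$. ∎

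We use the dual formula of Lardy et al. [2025, Proposition 2.4] in the following form. For $w>0$,
$$\inf_{\boldsymbol\nu'\in A_{i,j}}\sum_k w_k\mathrm{KL}(\nu_k\|\nu'_k)=\max_{e}\sum_k w_k\int\ln e_k\,d\nu_k.\tag{6}$$
The maximum is over *bets* $e=(e_1,\dots,e_K)$, which are affine functions that are nonnegative on the square. If $A_{i,j}$ involves two arms, they have the form
$$e_i=1-\tfrac{w_j}{w_i}(a_1+a_2x),\qquad e_j=1+a_1+a_2x+a_3(y-\gamma),\qquad a_2\le0\le a_3.$$
Otherwise $e_j=1+a(y-\gamma)$, with $a\le0$ if $i=j$ and $a\ge0$ if $i=\texttt{None}$. All other $e_k$ equal $1$. By substitution,
$$\sum_k w_k\Big(\int e_k\,d\nu'_k-1\Big)\le0\qquad\text{for all }\boldsymbol\nu'\in A_{i,j}.\tag{7}$$

In each $e_k$, the coefficients of $x$ and $y$ have nonpositive product. So $\ln(\epsilon+e_k)$ is supermodular. The countermonotone coupling minimises the integral of a bounded continuous supermodular function [Tchen, 1980]. Letting $\epsilon\downarrow0$ gives, for every finite measure $P$ on the square,
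$$\int\ln e_k\,dP^\downarrow\le\int\ln e_k\,dP.\tag{8}$$
Insert (8) in (6), with $P=\pi_k$ for the first claim of Proposition 2.3 and $P=\pi_k^a$ for the second. Continuity covers zero weights. ∎

### A.4 Proofs of Theorem 2.3 and Propositions 2.1 and 2.2

Pass to a subsequence along which $T_b^{-1}$ tends to its limit superior and near-optimal weights converge to some $\bar w$. Every alternative $\boldsymbol\nu'$ whose arms meet the conditions of Theorem 2.2(b) then satisfies
$$\limsup_b T_b(\boldsymbol\nu)^{-1}\le\sum_k\bar w_k\mathrm{KL}(\pi_k\|\nu'_k)\qquad\text{for all }\pi_k\in\mathcal C(\nu_k).\tag{9}$$

**Theorem 2.3.** Let $i=i^*(\boldsymbol\nu)$. The chain of inequalities follows from data processing, Theorem 2.2(a) and Proposition 2.3. For the limit, use Lemma A.2 with $\chi_k=(\nu_k+\nu_k^\times)/2$. Minimising (9) over the resulting alternatives gives $\limsup_b T_b^{-1}\le G_i(\boldsymbol\pi,\bar w)$.

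Let $\pi_k$ be $\nu_k^s$ plus the checkerboard with the same marginals and the same masses on a dyadic grid as $(\nu_k^a)^\downarrow$. Then $\pi_k\in\mathcal C(\nu_k)$, and $\pi_k\to\nu_k^\flat$ as the grid is refined. By continuity, $\limsup_b T_b^{-1}\le G_i(\boldsymbol\nu^\flat,\bar w)\le T^*(\boldsymbol\nu^\flat)^{-1}$. ∎

**Proposition 2.1.** The sample mean is sufficient, and it can be computed from the unlinked batch. ∎

**Proposition 2.2.** Fix an arm and a target mean $\lambda$, and let $z_l=(\mu_l-\lambda_l)/\sqrt{\Sigma_{ll}}$. Keeping only list $l$ shows that $D_b/b\ge\frac12\ln(1+z_l^2)$ for every Gaussian alternative with mean $\lambda$.

Conversely, suppose $|z_1|\ge|z_2|$. Let $\pi\in\mathcal C(\nu)$ be Gaussian with correlation $\rho\in(-1,1)$ and covariance $\Sigma_\rho$. For $\nu'=\mathcal N(\lambda,\Sigma_\rho+(\mu-\lambda)(\mu-\lambda)^\top)$,
$$\mathrm{KL}(\pi\|\nu')=\frac12\ln\Big(1+z_1^2+\frac{(z_2-\rho z_1)^2}{1-\rho^2}\Big).$$
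The last fraction has infimum zero over $\rho$. Now apply (9). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Correctness.** Let $\hat{\boldsymbol\nu}(t)$ be the empirical bandit of the true, unobserved pairs. Lardy et al. [2025, Theorem 3.1 and Appendix B.1] prove the following for any sampling rule: with probability at least $1-\delta$, there is no time at which $\hat\imath$ is wrong and $G_{\hat\imath}(\hat{\boldsymbol\nu}(t),bN(t))\ge\beta(\delta,bt)$. Sorting preserves $\hat\imath$ and, by Proposition 2.3, cannot increase the statistic.

**Sample complexity.** Let $i=i^*(\boldsymbol\nu)$ and $\Gamma=1/T^*(\boldsymbol\nu^\downarrow)$, and fix $0<\eta<\Gamma/4$. The map $P\mapsto P^\downarrow$ is weakly continuous, by convergence of quantile functions. By compactness, $G_i$ is uniformly continuous for $w\in\triangle_K$. So there is $\zeta>0$ with the following property. If all empirical marginal distribution functions are within $\zeta$ of the truth, then $\hat\imath=i$ and
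$$\sup_{w\in\triangle_K}|G_i(\hat{\boldsymbol\nu}^\downarrow,w)-G_i(\boldsymbol\nu^\downarrow,w)|\le\eta.$$
Let $\mathcal E_t$ be the event that they are within $\zeta$ after every batch $s\in[\sqrt t,t]$. By (3) and the Dvoretzky–Kiefer–Wolfowitz inequality, for large $t$,
$$\mathbb P(\mathcal E_t^c)\le\sum_{N\ge t^{1/4}-2K}4Ke^{-2N\zeta^2}.$$
This is summable in $t$ and independent of $b$.

On $\mathcal E_t$, we have $G_i(\boldsymbol\nu^\downarrow,w_s)\ge\Gamma-2\eta$ for $s\in[\sqrt t,t]$. Concavity in $w$, uniform continuity and (3) give $G_i(\boldsymbol\nu^\downarrow,N(t)/t)\ge\Gamma-3\eta$ for $t\ge t_0$, where $t_0$ does not depend on $b$ or $\delta$. The stopping statistic is then at least $bt(\Gamma-4\eta)$. Hence
$$\mathbb E[\tau_\delta]\le\sup\{n:n(\Gamma-4\eta)<\beta(\delta,n)\}+b\Big(t_0+1+\sum_t\mathbb P(\mathcal E_t^c)\Big).$$
Taking $\eta$ small proves the claim. ∎

### B.2 Proof of Theorem 3.2

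Let $i=i^*(\boldsymbol\nu)$ and $0<g<1/T^*(\boldsymbol\nu^\flat)$. We construct a strategy with $\mathbb E_{\boldsymbol\nu}[\tau_\delta]\le(1+o(1))\ln(1/\delta)/g$. Letting $g$ approach its upper limit slowly as $\delta\to0$, and using (2), then proves the theorem.

Choose a positive $w\in\triangle_K$ with $G_i(\boldsymbol\nu^\flat,w)>g$. By (6), each $j$ has a bet $e^j$ with
$$\sum_k w_k\int\ln e^j_k\,d\nu_k^\flat>g.\tag{10}$$
After mixing slightly with the constant bet $1$, all bets take values in $[1/L,L]$ for some $L\ge1$. Let $S_k$ be a $\nu_k^\times$-null set carrying $\nu_k^s$.

**The strategy.** Put $n=\ln(1/\delta)/g$. Draw $t_k=\lceil nw_k/b\rceil$ batches from arm $k$, for a total of $n_k=bt_k$ samples. By (1), every $t_k\ge2L^{16}$ once $\delta$ is small. For other $\delta$, simply run Sort-and-Stop.

Within arm $k$, call a reward entry and a cost entry a *link* if their values form a point of $S_k$. The entries may come from different batches. The arm *passes* if

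1. no entry belongs to two links, and
2. every link lies within a single batch.

Whenever condition 1 holds, pair the linked entries, and match the remaining entries in opposite orders. Let $Z_j$ be the product of $e^j_k$ over these pairs and over all arms. If every arm passes and every $Z_j\ge2e^{KLb}/\delta$, return $i$. Otherwise run Sort-and-Stop afresh at confidence $\delta/2$.

**Correctness.** Suppose the truth is some $\boldsymbol\nu'\in A_{i,j}$. Let $Z_j^{\rm true}$ be the corresponding product over the true pairs. By (7) and $0\le n_k-nw_k<b$,
$$\mathbb E Z_j^{\rm true}\le\exp\Big(\sum_k n_k\Big(\int e_k^j\,d\nu'_k-1\Big)\Big)\le e^{KLb}.$$
We may generate the $n_k$ pairs first and then deal them into batches uniformly at random. Condition on the pairs. This determines the links, whether condition 1 holds, and, if it does, $Z_j$. Suppose it holds for all arms. Let arm $k$ have $\ell_k$ *false* links, meaning links between entries of different true pairs.

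Starting from the true pairing, install each false link by at most one swap. By condition 1, no swap destroys a link. A swap changes two pairs, so it multiplies the product by at most $L^4$. Sorting the remaining entries cannot increase the product, by (8). Thus
$$Z_j\le Z_j^{\rm true}\prod_kL^{4\ell_k}.\tag{11}$$

The false links form a multigraph of maximum degree two on the true pairs. So we can select $\lceil\ell_k/4\rceil$ vertex-disjoint edges. Reveal the positions of their endpoints one edge at a time. After $s<n_k/4$ edges, the next one lies within a batch with conditional probability at most
$$\frac{b-1}{n_k-2s-1}\le\frac{2(b-1)}{n_k-1}\le\frac2{t_k}\le L^{-16}.$$
Hence condition 2 holds with probability at most $L^{-4\ell_k}$, independently across arms. This cancels the gain in (11), so
$$\mathbb E\big[Z_j\mathbf 1\{\text{all arms pass}\}\big]\le\mathbb EZ_j^{\rm true}\le e^{KLb}.$$
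By Markov's inequality, the first phase errs with probability at most $\delta/2$. The second phase adds at most $\delta/2$.

**Sample complexity.** Under $\boldsymbol\nu$ there are almost surely no false links. All arms pass, and the links are exactly the true pairs in $S_k$. The empirical law of the constructed pairs therefore converges weakly to $\nu_k^\flat$. The logarithm of the threshold is $ng(1+o(1))$, so by (10) the first phase stops with probability tending to one. It uses at most $n+Kb$ samples. By Theorem 3.1, the second phase contributes $o(1)\cdot O(\ln(1/\delta))$ in expectation. ∎

### B.3 Proof of Theorem 3.3

We build singular arms that, at a sequence of sample sizes, are indistinguishable from arms with a density. The tool is the standard birthday argument.

**Construction.** Regular bandits whose arms have finite support in $[0,1)^2$ are dense. Fix one, and let $Z_k$ be a draw from its arm $k$. For small $\eta>0$, replace that arm by the law of $Z_k+\eta(U,V)$, where $(U,V)$ is independent of $Z_k$ and has uniform marginals on $[0,1]$. The new bandit is regular and close to the old one. Its marginals do not depend on the coupling of $U$ and $V$, so neither does $T:=T^*(\boldsymbol\nu^\downarrow)$.

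For integers $M_1,M_2,\ldots\ge2$ chosen below, let $U_s$ be independent and uniform on $\{0,\dots,M_s-1\}$. Given permutations $\sigma_s$ of these sets, put
$$U=\sum_s\frac{U_s}{M_1\cdots M_s},\qquad V=\sum_s\frac{\sigma_s(U_s)}{M_1\cdots M_s}.$$
Call the resulting bandit $\boldsymbol\nu^\sigma$. Each arm has absolutely continuous marginals and lives on finitely many graphs of measurable functions. It is therefore purely singular, and $(\boldsymbol\nu^\sigma)^\flat=\boldsymbol\nu^\sigma$.

Define $\boldsymbol\nu^{\sigma,l}$ in the same way, but replace the digits of $V$ from position $l$ onwards by independent uniform digits. Its arms have Lebesgue densities, so the right-hand side of (2) equals $T$.

We choose the $M_l$ recursively. Given $M_1,\dots,M_{l-1}$, there are only finitely many bandits $\boldsymbol\nu^{\sigma,l}$, and they do not depend on later bases. By (2) and monotone convergence, there are $\delta_l<1/(l+1)$ and an integer $n_l\ge\max(1,n_{l-1})$ such that
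$$y_l(\sigma):=\mathbb E_{\boldsymbol\nu^{\sigma,l}}[\tau_{\delta_l}\wedge n_l]\ge(T-1/l)\ln(1/\delta_l)\quad\text{for all }\sigma.\tag{12}$$
Set $M_l=2^{l+2}K^2n_l^4$, and let $x_l(\sigma)=\mathbb E_{\boldsymbol\nu^\sigma}[\tau_{\delta_l}\wedge n_l]$.

**Indistinguishability.** Draw the $\sigma_s$ independently and uniformly, and condition on $\sigma_1,\dots,\sigma_{l-1}$. Consider two runs on the same $\boldsymbol\nu^\sigma$, independent given $\sigma$ and each truncated at $n_l$ samples. Together they depend on at most $2Kn_l$ draws of $(U,V)$.

At a position $s\ge l$, if the digits of $U$ in these draws are distinct, then the digits of $V$ are a uniform sample without replacement. Independent uniform digits have that law too, when conditioned to be distinct. Hence the two runs are within total variation distance
$$d_l:=\sum_{s\ge l}\frac{(2Kn_l)^2}{M_s}\le2^{1-l}n_l^{-2}$$
of two independent runs on $\boldsymbol\nu^{\sigma,l}$. Conditionally, therefore, $|\mathbb Ex_l-y_l|\le n_ld_l$ and $|\mathbb Ex_l^2-y_l^2|\le n_l^2d_l$. It follows that
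$$\mathbb E(x_l-y_l)^2\le3n_l^2d_l\le6\cdot2^{-l}.$$
So $x_l-y_l\to0$ for almost every $\sigma$. For such $\sigma$, (12) gives $\limsup_{\delta\to0}\mathbb E_{\boldsymbol\nu^\sigma}[\tau_\delta]/\ln(1/\delta)\ge T$.

Finally, $T^*(\boldsymbol\nu^\downarrow)/T^*(\boldsymbol\nu)$ is continuous on regular bandits by Lemma A.2. It is unbounded for every $K\ge 2$ and $\gamma$ by Appendix C.2. Hence it is unbounded on our dense set. ∎

## C Proof of Theorem 4.1

### C.1 Upper bound

**Lemma C.1.** *Let $P,Q$ be distributions on the square with $P\ge\kappa P^\times$. Every nonnegative affine function $e$ on the square satisfies*
$$\mathbb E_P\ln e\le\frac{\mathrm{KL}(P_1\|Q_1)+\mathrm{KL}(P_2\|Q_2)}{\kappa}+\mathbb E_Qe-1.$$

*Proof.* Write $e(x,y)=e'(x)+e''(y)$ with $e',e''\ge0$. Let $h(a)=\mathbb E_{P_2}[1/(e''+a)]$, and let $a$ be the smallest number in $[0,1]$ with $h(a)\le1$. Then $h(a)=1$ or $a=0$. Put $u=e'-a$ and $v=e''+a-1$. We have $e=1+u+v$, $u,v\ge-1$ and $h(a)u\le u$. Jensen's inequality in $y$ gives
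$$\mathbb E_{P^\times}\ln e\le\mathbb E_{P_2}\ln(1+v)+\mathbb E_{P_1}\ln(1+h(a)u)\le\mathbb E_{P_2}\ln(1+v)+\mathbb E_{P_1}\ln(1+u).\tag{13}$$
Two uses of concavity give the pointwise bound
$$(1-\kappa)\ln e+\kappa\ln\big((1+u)(1+v)\big)\le\ln(1+u+v+\kappa uv)\le\frac{\ln\big((1+\kappa u)(1+\kappa v)\big)}{\kappa}.$$
Write $P=\kappa P^\times+(1-\kappa)P'$, where $P'$ has the marginals of $P$. Integrating the pointwise bound against $P'$ and using (13), we obtain
$$\kappa\,\mathbb E_P\ln e\le\mathbb E_{P_1}\ln(1+\kappa u)+\mathbb E_{P_2}\ln(1+\kappa v).$$
By the variational formula for $\mathrm{KL}$, the first term is at most $\mathrm{KL}(P_1\|Q_1)+\kappa\mathbb E_Qu$. The second is bounded in the same way. ∎

By data processing, each marginal divergence is at most $\mathrm{KL}(P^\downarrow\|Q)$. Apply the lemma to each arm, with a maximising bet in (6) and any $\boldsymbol\nu'\in A_{i,j}$. Summing with weights $w_k$ and using (7) gives $G_i(\boldsymbol\nu,w)\le(2/\kappa)G_i(\boldsymbol\nu^\downarrow,w)$. Maximising over $w$ proves the inequality.

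### C.2 Sharpness

Take $\gamma=1/2$ and $\Delta\to0$. Arm 1 is the point mass at $(1/2,0)$. Arm 2 has Bernoulli marginals with mean reward $1/2-\Delta$ and mean cost $1/2+\Delta$. They are coupled independently with probability $\kappa$, and comonotonically otherwise.

The arm $\nu_2^\downarrow$ lives on $\{(1,0),(0,1)\}$. Making it uniform on these points gives a bandit in $A_{1,2}$, so
$$T^*(\boldsymbol\nu^\downarrow)^{-1}\le\mathrm{kl}(1/2-\Delta,1/2)=(2+o(1))\Delta^2.$$
For the paired problem, put $a=4\Delta/\kappa$ and $w=(a,1-a)$. Reaching $A_{1,1}$ costs at least $a\ln2$. For $\boldsymbol\nu'\in A_{1,2}$, let $s=(1/2-r(\nu'_1))_+$. Then $\mathrm{KL}(\nu_1\|\nu'_1)\ge-\ln(1-2s)\ge2s$. Also $\mathbb E_{\nu'_2}[C-R]\le s$, so the variational formula gives
$$\mathrm{KL}(\nu_2\|\nu'_2)\ge\mathbb E_{\nu_2}\ln(1+a(C-R))-as.$$
Under $\nu_2$, the variable $C-R$ has mean $2\Delta$ and second moment $\kappa/2+O(\Delta)$. The expected logarithm is therefore $(4/\kappa+o(1))\Delta^2$. The terms in $s$ have nonnegative weighted sum, so $T^*(\boldsymbol\nu)^{-1}\ge(4/\kappa-o(1))\Delta^2$. Hence $T^*(\boldsymbol\nu^\downarrow)/T^*(\boldsymbol\nu)\to2/\kappa$. ∎

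The same example shows that the ratio is unbounded for every $\gamma$ and $K\ge2$, as used in Appendix B.3. Replace the cost $C$ of arm 2 by $\gamma+\theta(C-1/2)$, with $\theta=\min(\gamma,1-\gamma)$, and express the bet in the new coordinate. The bet remains positive on the square for small $a$, and reaching $A_{1,1}$ costs at least $a\gamma$. Let any further arms be point masses at $(0,1)$, each with weight $a$ taken from arm 2. Making one of them feasible costs at least $a(1-\gamma)$. All these costs are much larger than $\Delta^2$, so the ratio still tends to $2/\kappa$.
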